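# The Minimax Rate of the First Stage in Large Sparse Systems of Structural Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the first stage of two-stage penalized least squares can be improved. We consider well-conditioned Gaussian systems of $p$ structural equations with independent errors, one exogenous variable per equation, and at most $d$ regulators per equation, where $2\le d\le p^{1/2-\varepsilon}$. The squared error $p/n$ known for ridge regression is optimal in order, for $p\le n$, among methods that fit one reduced-form equation at a time. When the whole system is used, the minimax rate is $\min\{1,d\sqrt{p\log p}/n\}$. The lower bounds hold once the allowed condition number exceeds an absolute constant. The upper bound is attained in polynomial time if the covariance of the exogenous variables is known or $n\ge16p$. Hence, with known covariance and $d\log p\ll n\le d\sqrt{p\log p}$, all structural equations can be estimated consistently, yet no first stage is uniformly consistent.

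## 1. Introduction

Let the $n\times p$ matrices $Y$ and $X$ hold $n$ observations of endogenous and exogenous variables which satisfy
$$Y=Y\Gamma+X\Psi+\epsilon. \tag{1}$$
Here $\Gamma$ has zero diagonal, and variable $j$ is called a regulator of variable $l$ if $\Gamma_{jl}\neq0$. Feedback is allowed. Solving for $Y$ gives the reduced form
$$Y=X\pi+\xi,\qquad \pi=\Psi(I-\Gamma)^{-1},\qquad \xi=\epsilon(I-\Gamma)^{-1}. \tag{2}$$
The first stage of a two-stage method estimates the columns $\pi_k$ and the conditional expectations $Z_k=X\pi_k$.

In genetical genomics, $Y$ records gene expression and $X$ records a local genetic variant for each gene (Logsdon and Mezey, 2010; Cai et al., 2013). The vector $\pi_k$ then collects the total effects of all variants on gene $k$. Chen et al. (2015) observed that a sparse network can produce many weak total effects, and therefore used ridge regression at the first stage. Their Theorem 5.4 bounds both $\|\hat\pi_k-\pi_k\|^2$ and $n^{-1}\|\hat Z_k-Z_k\|^2$ by a quantity whose order is at best $p/n$. This bound then enters their guarantees for $\Gamma$. It makes no use of the sparsity of $\Gamma$, which leaves open whether a better first stage could depend on $p$ only logarithmically.

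Several lines of work come close to this question. Belloni et al. (2012), Lin et al. (2015) and Gold et al. (2020) obtained fast first-stage rates by assuming that $\pi$ itself is exactly or approximately sparse. Hütter and Rigollet (2019) obtained nearly minimax rates for the direct effects in sparse cyclic systems under interventions. For total effects, Maathuis et al. (2009) proved consistency in sparse acyclic graphs, and Guo and Perković (2022) studied efficiency in fixed dimension. We know of no earlier minimax rate for a column of $\pi$ when only the number of regulators is restricted.

Here we show that the answer lies strictly between $\log p$ and $p$. Under the assumptions of Section 2, and for $2\le d\le p^{1/2-\varepsilon}$, the squared errors have the following orders until they reach a constant.

| Target | Data used | Squared error |
|---|---|---|
| $\pi_k$ | $X$ and $Y_k$ | exactly $p/n$ |
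| $\pi_k$ or $Z_k$ | $X$ and $Y$ | exactly $d\sqrt{p\log p}/n$ |
| every column of $\Gamma$ | $X$ and $Y$ | at most $d\log p/n$ |

The first stage is thus polynomially harder than the problem it is meant to serve. It is known that structural coefficients can be estimated without a consistent first stage when instruments are many and weak (Chao and Swanson, 2005; Hansen and Kozbur, 2014). In that literature the first stage is a free nuisance parameter. Here it is the inverse of a sparse, well-conditioned matrix, and every column of that matrix is estimated consistently.

Our proofs borrow from the estimation of linear functionals. The mixture calculation in the lower bound is of the kind used by Cai and Low (2004). The scale $\sqrt{p\log p}$ appears in the adaptive estimation of the sum of a sparse vector (Collier et al., 2018). Screening vectors by their norms is related to the group thresholding of Collier and Dalalyan (2017). Those papers concern a known linear functional of a directly observed mean. We need two further ingredients: a stably invertible network whose total effects are spread evenly over all nodes, and a way to invert an estimated matrix that is not accurate in operator norm.

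The paper proceeds as follows. Section 2 states the model, and Section 3 gives the network just mentioned. Section 4 describes the estimator. Section 5 contains the upper and lower bounds, and Section 6 discusses their scope. All proofs are in the appendices.

## 2. The Sparse Model

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The $l$-th column of a matrix $M$ is $M_l$, and $e_l$ is the $l$-th coordinate vector.

**Assumption A.** $\Psi$ is diagonal, so each equation has one exogenous variable of its own.

**Assumption B.** The rows of $X$ are independent $N(0,C)$. The rows of $\epsilon$ are independent $N(0,D)$, with $D$ diagonal, and are independent of $X$. The singular values of $I-\Gamma$, $\Psi$, $C$ and $D$ lie in $[1/\kappa,\kappa]$.

**Assumption C.** Each column of $\Gamma$ has at most $d$ nonzero entries, where $d\geq1$.

Let $\mathcal P(d,\kappa)$ be the class of systems satisfying these three assumptions. The rows of $\Gamma$ need not be sparse, so a gene may have many targets. When $p=o(n)$, the class satisfies the conditions that Chen et al. (2015) place on the system and the design in their Assumptions A and B′, with probability tending to one. Our lower bounds therefore apply in their setting.

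The estimator of Section 4 needs one more condition.

**Assumption D.** Either $C$ is known, or $n\ge16p$.

We study the same two losses as Chen et al. (2015),
$$\|\hat\pi_k-\pi_k\|^2\qquad\text{and}\qquad n^{-1}\|\hat Z_k-X\pi_k\|^2. \tag{3}$$
For either loss, the *minimax error* is the infimum of all $r$ such that some estimator has loss at most $r$ with probability at least $3/4$, for every system in the class.

Throughout, $p$ exceeds a sufficiently large absolute constant. The letters $c$ and $K$ denote positive constants which depend at most on $\kappa$ and may change from line to line.

## 3. The Reduced Form as the Inverse of a Sparse Matrix

Put $A=(I-\Gamma)\Psi^{-1}$ and $\eta=\epsilon\Psi^{-1}$. Then
$$YA=X+\eta,\qquad \pi=A^{-1}.$$
Each column of $A$ has at most $s=d+1$ nonzero entries, and the singular values of $A$ lie in $[\kappa^{-2},\kappa^2]$. The rows of $\eta$ have a diagonal covariance $\Lambda$. Since $Y=(X+\eta)\pi$, any $m$ observations satisfy
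$$E\big[m^{-1}Y^T(YA_l-X_l)\big]=\Lambda_{ll}\,\pi^Te_l,\qquad (\pi^Te_l)^TA_l=1. \tag{4}$$
These identities will let us estimate $A_l$ from an estimate of $\pi$ that is accurate only entry by entry. The idea of reading the network from joint second moments, when errors are independent, is already present in Logsdon and Mezey (2010).

The inverse of a well-conditioned band matrix has exponentially decaying entries (Demko et al., 1984). One might hope that $\pi_k$ is likewise approximately sparse. The following example shows that this fails with two regulators per gene.

**Proposition 3.1.** *There is an absolute constant $\kappa_1\ge1$ such that, for each $N=2^h$ with $h\ge1$, there is a matrix $\Gamma_0$ on $6(2N-1)$ nodes with the following properties.*

*(a) Its diagonal is zero, each node has at most two regulators, and at least $N$ nodes have none.*

*(b) The singular values of $I-\Gamma_0$ lie in $[1/\kappa_1,\kappa_1]$.*

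*(c) For some node $k$, every entry of $(I-\Gamma_0)^{-1}e_k$ equals $b=-1/(\sqrt{2N}-1)$.*

This example suggests the rate. Suppose that an additional regulator acts on $u$ nodes of the network, each time with a positive effect of order $n^{-1/2}$. It cannot be picked out from $p$ candidates as long as $u\lesssim\sqrt{p\log p}$. Its effects add up at node $k$ to a total of order $u/\sqrt{np}$. Assumption C leaves room for about $dp/u$ such regulators, and missing them costs $du/n$ in squared error. Appendix E makes this argument rigorous.

## 4. The Screened Projection Method

The vector $\pi_k$ solves the $p$ linear equations $Av=e_k$. An estimate of $A$ can be accurate in every column and still be inaccurate in some rows. We find those rows, discard their equations, and estimate the freed directions directly from the data.

### 4.1 The Method

Divide the sample into two halves, and take four disjoint blocks of $m=\lfloor n/8\rfloor$ observations from the first half. On block $i$, compute
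$$P^{(i)}=\begin{cases}C^{-1}X^TY/m,&\text{if } C \text{ is known},\\ (X^TX)^{-1}X^TY,&\text{otherwise.}\end{cases}$$

*Step 1.* For each $l$, let $z=(P^{(1)})^Te_l$. On block 1, minimize $\|a\|_1$ over $(a,t)\in\mathbb R^p\times\mathbb R$ subject to
$$\big\|m^{-1}Y^T(Ya-X_l)-tz\big\|_\infty\le\lambda,\qquad |z^Ta-1|\le\lambda. \tag{5}$$
This is a Dantzig selector (Candès and Tao, 2007) for the identities (4). Let $\hat A_l$ keep the $s$ entries of the solution $a$ that are largest in absolute value. Set $\hat\Gamma_l=e_l-\hat A_l/\hat A_{ll}$.

*Step 2.* For each $j$, let $a_j=\hat A^Te_j$ be the $j$-th row of $\hat A$, and compute
$$T_j=\big\langle (P^{(2)})^Ta_j-e_j,\ (P^{(3)})^Ta_j-e_j\big\rangle .$$
Keep the rows in $U=\{j:T_j\le\tau\}$.

*Step 3.* Let $\hat\pi_k$ be the Euclidean projection of $P^{(4)}e_k$ onto the affine space
$$\mathcal V_k=\{v:(\hat Av-e_k)_j=0\text{ for all }j\in U\}.$$

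If a step is undefined, the output is zero. To obtain $\hat Z_k$, multiply the rows of $X$ in the second half by $\hat\pi_k$, and then repeat the procedure with the halves exchanged. The computation consists of linear programs and matrix algebra.

### 4.2 Tuning Parameter Selection

Define
$$\delta=\sqrt{\frac{\log p}{m}},\qquad \omega=\frac{\sqrt{p\log p}}{m}.$$
We take $\lambda=K_\lambda\delta$ and $\tau=K_\tau\omega$, where $K_\lambda$ and $K_\tau$ are sufficiently large constants depending only on $\kappa$. The method uses $d$ and $\kappa$, but it does not need $\Psi$ or $D$.

## 5. Theoretical Properties

Let $\kappa_0=2\kappa_1$, with $\kappa_1$ from Proposition 3.1. Fix any index $k$.

### 5.1 One Reduced-Form Equation Is Used

The ridge and lasso first stages estimate $\pi_k$ from $(X,Y_k)$ alone. No such method can profit, in rate, from the sparsity of the network.

**Theorem 5.1.** *For every $n\geq 1$ and every estimator $\hat\pi_k$ based on $(X,Y_k)$, there is a system in $\mathcal P(2,\kappa_0)$ with $C=\Psi=D=I$ under which*
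$$\|\hat\pi_k-\pi_k\|^2\ge c\min\{1,p/n\}$$
*with probability at least $1/3$. Conversely, under Assumptions A and B and for $n\ge2p+2$, ridge regression with unit penalty has expected squared error at most $Kp/n$.*

### 5.2 The Whole System Is Used

We begin with the structural coefficients produced by Step 1.

**Theorem 5.2 (Structural Equations).** *Under Assumptions A–D, if $n\ge Kd\log p$, then with probability at least $1-1/p$,*
$$\max_l\|\hat A_l-A_l\|^2+\max_l\|\hat\Gamma_l-\Gamma_l\|^2\le K\frac{d\log p}{n}.$$

Steps 2 and 3 turn this into a bound for all reduced-form equations at once.

**Theorem 5.3 (Upper Bound).** *Under Assumptions A–D, if $n\ge Kd\sqrt{p\log p}$, then with probability at least $1-1/p$ both losses in (3) are at most*
$$K\frac{d\sqrt{p\log p}}{n},$$
*simultaneously for all $k$.*

For smaller $n$, the zero estimator has expected loss at most $K$. The next theorem shows that these bounds cannot be improved when $d\le p^{1/2-\varepsilon}$.

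**Theorem 5.4 (Lower Bound).** *Let $2\le d\le\sqrt p$ and $n\ge1$, and put*
$$r=\min\Big\{1,\ \frac{d\sqrt{p\log(ep/d^2)}}{n}\Big\}.$$
*Fix either loss in (3) and any estimator based on $(X,Y)$. The following statements hold with an absolute constant $c>0$.*

*(a) There is a system in $\mathcal P(d,\kappa_0)$ with $C=\Psi=D=I$ under which the loss is at least $cr$ with probability at least $1/3$.*

*(b) Let $\rho\in[1/2,1)$ and $a=\log_2(\rho^{-2})$. There is an acyclic system in $\mathcal P(d,(1-\rho)^{-1})$, with $\|\Gamma\|\le\rho$ and $C=\Psi=D=I$, under which the loss is at least $cp^{-a}r$ with probability at least $1/3$.*

Since $a\to0$ as $\rho\to1$, part (b) shows that no exponent of $p$ below $1/2$ is valid for all $\kappa$, even if feedback is excluded.

If $d\le p^{1/2-\varepsilon}$, then $\log(ep/d^2)\ge2\varepsilon\log p$. Theorems 5.2–5.4 therefore give our main conclusion.

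**Corollary 5.5.** *Fix $\kappa\ge\kappa_0$ and $\varepsilon>0$. Let $2\le d\le p^{1/2-\varepsilon}$, and let Assumption D hold. For both losses in (3), the minimax error over $\mathcal P(d,\kappa)$ is of exact order*
$$\min\Big\{1,\ \frac{d\sqrt{p\log p}}{n}\Big\},$$
*with constants depending only on $\kappa$ and $\varepsilon$. In particular, if $C$ is known and $d\log p\ll n\le d\sqrt{p\log p}$, then $\max_l\|\hat\Gamma_l-\Gamma_l\|\to0$ in probability uniformly over the class, while no estimator of $\pi_k$ or $Z_k$ is uniformly consistent.*

Taking $d=\lfloor\sqrt p\rfloor$ in Theorem 5.4(a) gives the lower bound $c\min\{1,p/n\}$. Thus, for $d\ge\sqrt p$ and $\kappa\geq\kappa_0$, the ridge rate for $\pi_k$ cannot be improved by any method.

## 6. Discussion

The first-stage bound of Chen et al. (2015) is sharp for methods that treat each reduced-form equation separately. Under the conditions of Corollary 5.5, using the other equations improves it by a factor of order $\sqrt{p/\log p}\,/d$ when $n\ge p$, and by no more. An analysis of a two-stage method that passes through a uniform bound on either loss in (3) must therefore lose a power of $p$. Theorem 5.2 shows that the structural problem does not require this loss.

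The difficulty is confined to a minority of genes. Let $A'$ be a matrix allowed by the class that is nearest to $\hat A$ in Frobenius norm. Then $\|(A')^{-1}-\pi\|_F\le2\kappa^4\|\hat A-A\|_F$, so under Theorem 5.2 the squared error averaged over $k$ is at most $Kd\log p/n$. The hard genes in our examples are those that gather many weak effects, which is the situation that motivated the ridge first stage.

Our upper bounds use Gaussian exogenous variables, independent errors and Assumption D. We have not determined the rate when the errors are correlated, or when $C$ is unknown and $n<16p$. The lower bounds remain valid in those larger models. For $p^{1/2-\varepsilon}<d<\sqrt p$, our bounds differ by a factor of at most order $\sqrt{\log p}$. The constants have not been optimized.

## Appendix A: Proof of Proposition 3.1

We use the existence of cubic expanders. There is an absolute $g\in(0,1)$ such that, for every even order at least four, some simple 3-regular graph has second largest adjacency eigenvalue at most $3(1-g)$. For large orders this follows from Friedman (2008). For the finitely many remaining orders, any connected cubic graph will do after decreasing $g$.

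**A network with five regulators per node.** Take a complete binary tree with levels $V_0,\dots,V_h$, where $|V_t|=2^t$. It has $2N-1$ nodes. Let $u_t=2^{-t/2}\mathbf 1_{V_t}$.

Define $R$ by $(Rv)_l=v_{l^-}$, where $l^-$ is the neighbour of $l$ closer to the root, and by $(Rv)_{\rm root}=0$. Then $\|R\|=\sqrt2$, and
$$Ru_t=\sqrt2\,u_{t+1},\quad R^Tu_{t+1}=\sqrt2\,u_t\quad(t<h),\qquad Ru_h=R^Tu_0=0.$$

Let $W$ be block diagonal over the levels. Its block is zero on $V_0$ and exchanges the two nodes of $V_1$. On $V_t$ with $t\geq 2$, it is one third of the adjacency matrix of a cubic expander. With $\theta=g/2$, set
$$G=(1-\theta)W+\theta R+\sqrt2\,u_0u_h^T .$$
This matrix is nonnegative, has zero diagonal, has at most five nonzero entries per column, and satisfies $\|G\|\le3$.

The span of $u_0,\dots,u_h$ is invariant under $G$ and $G^T$, so its orthogonal complement is invariant too. We bound $I-G$ from below on each of these two subspaces.

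For $v=\sum_tz_tu_t$, the coordinates of $(I-G)v$ in the basis $(u_t)$ are
$$z_0-\sqrt2z_h\qquad\text{and}\qquad\theta(z_t-\sqrt2z_{t-1}),\quad 1\le t\le h.$$
On this span, $I-G$ therefore equals $\mathrm{diag}(1,\theta,\dots,\theta)(I-\sqrt2\,O)$, where $O$ is a cyclic permutation matrix. Its singular values are at least $\theta(\sqrt2-1)$.

A vector $v$ in the complement vanishes at the root and sums to zero on every level. Hence $v^TWv\le(1-g)\|v\|^2$, and
$$v^T(I-G)v\ge(g-\sqrt2\,\theta)\|v\|^2=(1-2^{-1/2})\,g\,\|v\|^2 .$$
It follows that $\|(I-G)^{-1}\|$ is bounded by an absolute constant.

Every row of $G$ sums to one, except the root row, which sums to $\sqrt{2N}$. Thus $(I-G)\mathbf 1=(1-\sqrt{2N})u_0$, that is,
$$(I-G)^{-1}u_0=b\mathbf 1. \tag{6}$$

**Reduction to two regulators.** Write $G=G_0+\dots+G_4$, where each $G_i$ is nonnegative and has at most one nonzero entry per column. Entrywise domination gives $\|G_i\|\le3$.

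Take six copies of the tree. Define $\Gamma_0$ by writing the system $y=y\Gamma_0+z$, for row vectors $y$ and $z$, as
$$y^{(i)}=y^{(0)}G_i+y^{(i+1)}+z^{(i)}\quad(0\le i\le4),\qquad y^{(5)}=z^{(5)}.$$
Each node has at most two regulators, none regulates itself, and the nodes of the last copy have none. This proves (a).

Summing the equations gives
$$y^{(0)}=\Big(\sum_{i=0}^5z^{(i)}\Big)(I-G)^{-1},\qquad y^{(i)}=y^{(0)}\sum_{j=i}^4G_j+\sum_{j=i}^5z^{(j)}.$$
Both maps $y\mapsto z$ and $z\mapsto y$ therefore have absolutely bounded norms, which proves (b). Let $k$ be the root of copy $0$. By (6), $y_k$ is $b$ times the sum of all coordinates of $z$, which proves (c). ∎

## Appendix B: Proof of Theorem 5.1

We first set up a construction that is used again in Appendix E.

Let $N$ be the power of two with $p/48<N\le p/24$. Call the network of Proposition 3.1 the *core*, and label its distinguished node $k$. The core has fewer than $p/2$ nodes. Choose $N$ core nodes without regulators and call them *relays*. The nodes outside the core are called *sources*.

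Sources have no regulators, and they act only on relays, through a matrix $H$. We take $C=\Psi=D=I$. Listing the core first, we have
$$\Gamma=\begin{pmatrix}\Gamma_0&0\\H&0\end{pmatrix},\qquad
\pi=\begin{pmatrix}(I-\Gamma_0)^{-1}&0\\H(I-\Gamma_0)^{-1}&I\end{pmatrix}.$$
The system belongs to $\mathcal P(d,\kappa_0)$ whenever $d\geq2$, $\|H\|\le1/2$, and each column of $H$ has at most $d$ nonzero entries. The core coordinates of $\pi_k$ do not depend on $H$. Its source coordinates are
$$\pi_{jk}=b\sum_lH_{jl}. \tag{7}$$
Note also that $Nb^2\ge1/2$.

**Lower bound.** Give each relay $l$ a source of its own, acting with effect $\sigma_l\beta$. Here the $\sigma_l$ are independent uniform signs and $\beta^2=\min\{1/4,N/(100n)\}$. Then $\|H\|=\beta\le1/2$.

Given $X$, the law of $Y_k$ is $N(X\pi_k,\|\pi_k\|^2I)$. The variance $\|\pi_k\|^2$ does not depend on the signs and is at least $Nb^2$. Changing one sign therefore changes the law of $(X,Y_k)$ by a Kullback–Leibler divergence of
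$$\frac{n(2\beta b)^2}{2\|\pi_k\|^2}\le\frac{2n\beta^2}{N}\le\frac1{50}.$$
By Pinsker's inequality, the total variation distance is at most $0.1$. Any estimator thus misses the sign of each of these $N$ coordinates of $\pi_k$ with probability at least $0.45$.

It follows that at least $N/10$ signs are missed with probability at least $(0.45-0.1)/0.9>1/3$. On that event the loss is at least $Nb^2\beta^2/10\ge c\min\{1,p/n\}$. Some fixed choice of signs gives at least the same probability.

**Upper bound.** Let $\tilde\pi_k=(X^TX+I)^{-1}X^TY_k$. For $u>0$, both $(u+1)^{-2}$ and $u(u+1)^{-2}$ are at most $1/u$. Applying these inequalities to the squared bias and to the variance gives
$$E\|\tilde\pi_k-\pi_k\|^2\le K\,E\operatorname{tr}(X^TX)^{-1}=\frac{K\operatorname{tr}C^{-1}}{n-p-1}\le\frac{Kp}{n}.\qquad∎$$

## Appendix C: Proof of Theorem 5.2

Call an event *likely* if its complement has probability at most an absolute multiple of $p^{-10}$. Appendices C and D use $O(p^2)$ likely events, so these hold together with probability at least $1-1/p$.

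We have $m\ge K\log p$, and we use four standard facts. For the first three, see Wainwright (2019, Chapters 2 and 6). The fourth is Theorem 1 of Raskutti et al. (2010).

- **(F1)** For $m$ independent copies of a centered Gaussian pair $(u,v)$, it is likely that $|m^{-1}\sum_iu_iv_i-Euv|\le K\delta\,(Eu^2\,Ev^2)^{1/2}$.
- **(F2)** If $\zeta$ is centered Gaussian with covariance at most $\sigma^2I$, and $\Pi$ is an orthogonal projection of rank $r$, it is likely that $\|\Pi \zeta\|^2\le K\sigma^2(r+\log p)$.
- **(F3)** If $m\ge2p$, it is likely that $\|(X^TX)^{-1}\|\le K/m$ on a block of $m$ observations.
- **(F4)** If $Y$ has $m$ independent $N(0,\Sigma)$ rows, it is likely that, for all $v$,
$$m^{-1/2}\|Yv\|\ge\tfrac14\|\Sigma^{1/2}v\|-9\,\delta\max_j\Sigma_{jj}^{1/2}\,\|v\|_1 .$$

In our model, $\Sigma=\pi^T(C+\Lambda)\pi$ has eigenvalues in $[c,K]$.

**Lemma 1.** *Let $P$ be one of the matrices $P^{(i)}$. For a fixed vector $a$ and a fixed orthogonal projection $\Pi$ of rank $r$, it is likely that*
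$$\|\Pi(P-\pi)a\|^2+\|\Pi(P-\pi)^Ta\|^2\le K\|a\|^2\,\frac{r+\log p}{m}.$$
*In particular, for fixed $a$ and $a'$, it is likely that $|a^T(P-\pi)a'|\le K\delta\|a\|\|a'\|$.*

*Proof.* Suppose first that $P=(X^TX)^{-1}X^TY$. Assumption D gives $m\ge2p$. Given $X$, both $(P-\pi)a$ and $(P-\pi)^Ta$ are centered Gaussian with covariance at most $K\|a\|^2\|(X^TX)^{-1}\|\,I$. The claim follows from (F2) and (F3).

Now let $C$ be known, and put $V=XC^{-1}$. Then $P=V^TY/m$ and $EP=\pi$. Assume $a\neq0$. Let $v=Ya$, and let $\nu\le K\|a\|^2$ be the variance of its entries. Gaussian regression gives $V=v(\pi a)^T/\nu+V'$. Here $V'$ is independent of $v$ and has independent centered Gaussian rows with covariance at most $C^{-1}$. Hence
$$(P-\pi)a=\Big(\frac{\|v\|^2}{m\nu}-1\Big)\pi a+\frac{(V')^Tv}{m}.$$
By (F1), the first term has norm at most $K\delta\|a\|$. On the same event, the second term is conditionally Gaussian given $v$, with covariance at most $K\|a\|^2I/m$, so (F2) applies. Exchanging the roles of $V$ and $Y$ proves the bound for the transpose. The last assertion is the case $r=1$. ∎

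We now prove the theorem. Fix $l$. By (4), (F1) and Lemma 1, the pair $(A_l,\Lambda_{ll})$ is feasible in (5) if $K_\lambda$ is large enough. Let $(a,t)$ be a solution, and put
$$v=a-A_l,\qquad u=t-\Lambda_{ll},\qquad \hat\Sigma=Y^TY/m,\qquad Q^2=v^T\hat\Sigma v .$$
Since both pairs are feasible and we may assume $\lambda\le1/2$,
$$\|\hat\Sigma v-uz\|_\infty\le2\lambda,\qquad|z^Tv|\le2\lambda,\qquad z^TA_l\ge1/2. \tag{8}$$
The vector $A_l$ is $s$-sparse and $\|a\|_1\le\|A_l\|_1$, so $\|v\|_1\le2\sqrt s\|v\|$. As $m\ge Ks\log p$, (F4) gives $Q\ge c\|v\|$.

By (F1), $A_l^T\hat\Sigma A_l\le K$. Taking the inner product of $\hat\Sigma v-uz$ with $A_l$, and using (8) and the Cauchy–Schwarz inequality, we obtain
$$|u|/2\le|A_l^T\hat\Sigma v|+2\lambda\|A_l\|_1\le KQ+K\sqrt s\,\lambda .$$
Taking its inner product with $v$ instead gives
$$Q^2\le2\lambda\|v\|_1+2\lambda|u|\le K\sqrt s\,\lambda Q+Ks\lambda^2 .$$
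Therefore $\|v\|\le KQ\le K\sqrt s\,\lambda$.

Since $\hat A_l$ is a nearest $s$-sparse vector to $a$, we have $\|\hat A_l-a\|\le\|v\|$. Hence
$$\|\hat A_l-A_l\|^2\le4\|v\|^2\le Ks\delta^2. \tag{9}$$
Finally, $\Gamma_l=e_l-A_l/A_{ll}$ and $|A_{ll}|\ge1/\kappa$. The condition on $n$ and (9) give $|\hat A_{ll}|\ge1/(2\kappa)$. Thus $\|\hat\Gamma_l-\Gamma_l\|\le K\|\hat A_l-A_l\|$. ∎

## Appendix D: Proof of Theorem 5.3

Condition on block 1, and assume that (9) holds for every $l$. Put $\Delta=\hat A-A$. Each column of $\Delta$ has at most $2s$ nonzero entries, and
$$\|\Delta\|_F^2\le Kps\delta^2=Ksm\omega^2. \tag{10}$$
The condition on $n$ lets us take $s\omega$ smaller than any given constant. Also $\delta^2\le\omega$. In this appendix, a subscript $U$ selects the rows in $U$.

**Lemma 2.** *On an intersection of $O(p)$ likely events,*
$$p-|U|\le Ksm\omega\qquad\text{and}\qquad\|\Delta_U\|^2\le Ks\omega .$$

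*Proof.* Let $\mu_j=\pi^Ta_j-e_j=\pi^T\Delta^Te_j$ and $x_j=\|\mu_j\|$. Then $x_j$ is within a factor $\kappa^2$ of the norm of row $j$ of $\Delta$. Since $a_j=A^T(e_j+\mu_j)$, we also have $\|a_j\|\le K(1+x_j)$.

With $f_i=(P^{(i)}-\pi)^Ta_j$, the statistic of Step 2 satisfies
$$T_j-x_j^2=\mu_j^Tf_2+\mu_j^Tf_3+f_2^Tf_3 .$$
Lemma 1 gives $|\mu_j^Tf_i|\le K\delta x_j\|a_j\|$ and $\|f_2\|\le K\|a_j\|\sqrt{p/m}$. Applied conditionally on block 2, it also gives $|f_2^Tf_3|\le K\delta\|a_j\|\|f_2\|$. Since $\delta\sqrt{p/m}=\omega$, and $\omega$ is small,
$$|T_j-x_j^2|\le K\delta x_j(1+x_j)+K\omega(1+x_j)^2\le\tfrac12x_j^2+K_1\omega$$
for a constant $K_1$ depending only on $\kappa$. Choose $K_\tau\ge2K_1$. Then
$$j\notin U\ \Longrightarrow\ x_j^2\ge\tfrac23K_1\omega,\qquad\quad j\in U\ \Longrightarrow\ x_j^2\le2(K_\tau+K_1)\omega .$$
The first implication and (10) prove the bound on $p-|U|$.

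By the second implication, each row of $\Delta_U$ has squared norm at most $K\omega$. Apply the Cauchy–Schwarz inequality on the support of each row, and then use the sparsity of the columns. For every $v$, this gives
$$\|\Delta_Uv\|^2\le K\omega\sum_{j\in U}\ \sum_{l:\Delta_{jl}\ne0}v_l^2\le2Ks\omega\|v\|^2.\qquad∎$$

We return to the theorem. For every $w$ we have $\|A_U^Tw\|\ge\kappa^{-2}\|w\|$. As $s\omega$ is small, Lemma 2 gives $\|\hat A_U^Tw\|\ge\frac12\kappa^{-2}\|w\|$. Hence $\hat A_U$ has full row rank, and $\mathcal V_k$ is a nonempty affine space of dimension $p-|U|$.

Let $v_k$ be the projection of $\pi_k$ onto $\mathcal V_k$. Since $A\pi_k=e_k$,
$$\|v_k-\pi_k\|\le2\kappa^2\|(\hat A\pi_k-e_k)_U\|=2\kappa^2\|\Delta_U\pi_k\|\le K\sqrt{s\omega}.$$
Moreover, $\hat\pi_k-v_k=\Pi(P^{(4)}-\pi)e_k$, where $\Pi$ projects onto the kernel of $\hat A_U$. This projection is independent of block 4. Lemmas 1 and 2 therefore give, for all $k$,
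$$\|\hat\pi_k-v_k\|^2\le K\frac{p-|U|+\log p}{m}\le Ks\omega .$$
The last two displays bound the first loss in (3).

For the second loss, condition on the first half of the sample. On the second half, the entries of $X(\hat\pi_k-\pi_k)$ are independent centered Gaussians with variance at most $Ks\omega$. By (F2), their sum of squares is at most $Ks\omega(n+\log p)\le Kns\omega$ for all $k$. The same argument applies with the halves exchanged. ∎

## Appendix E: Proof of Theorem 5.4

For part (a), we use the core, relays and sources of Appendix B.

For part (b), we replace the core by a complete binary tree with root $k$ and $N=2^h$ leaves, which serve as the relays. Each non-root node regulates its neighbour closer to the root, with effect $\rho/\sqrt2$. Then (7) holds with $b=(\rho/\sqrt2)^h$, so $Nb^2=N^{-a}\ge p^{-a}$. The resulting system is acyclic. If $\|H\|\le1/2$, then
$$\|\Gamma v\|^2=\rho^2\|v_{\rm internal}\|^2+\|Hv_{\rm core}\|^2\le\rho^2\|v\|^2,$$
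because $H$ involves only the leaf coordinates of $v$.

For both parts, it now suffices to prove the lower bound $cNb^2r$ using matrices $H$ with $\|H\|\le1/2$ and at most $d$ nonzero entries per column.

**The prior.** Put $L=\log(ep/d^2)\geq1$ and $\alpha=2^{-20}$, and define
$$S=\big\lfloor\alpha\sqrt{N/L}\big\rfloor,\qquad M=\Big\lfloor\frac{p}{2dS}\Big\rfloor,\qquad\beta^2=\min\Big\{\frac{\alpha^3}{n},\ \frac{S}{4dN}\Big\}.$$
For large $p$ we have $S\ge\frac\alpha2\sqrt{N/L}\ge1$. Since $N\le p/24$, we also have $M\ge\sqrt p/(\alpha d)$, and so
$$\log M\ge\max\{20\log2,\ L/2\}. \tag{11}$$

Select $dS$ disjoint sets of $M$ sources each. Call them *slots*, and index them by $(g,i)$ with $1\le g\le d$ and $1\le i\le S$. Draw the following variables independently:

- for each slot, an active source $J_{gi}$, uniform in that slot;
- for each $g$ and each relay $l$, a label $\ell_{gl}$, uniform on $\{1,\dots,2S\}$.

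Set $H_{J_{gi},\,l}=\beta$ if $\ell_{gl}=i\le S$, and set all other entries of $H$ to zero. Every relay then has at most $d$ regulators. Write $\vartheta$ for the collection of active sources and labels.

The number $N_{gi}$ of targets of $J_{gi}$ is binomial with mean $N/(2S)\ge\sqrt N$. Let $\mathcal E$ be the set of $\vartheta$ for which
$$N/(4S)\le N_{gi}\le N/S\qquad\text{for all slots}.$$
Chernoff's inequality gives $P(\vartheta\notin\mathcal E)\le2pe^{-\sqrt N/8}\le0.01$ for large $p$. The squared operator norm of a matrix is at most the product of its largest absolute row and column sums. On $\mathcal E$, this gives $\|H\|^2\le\beta^2dN/S\le1/4$. Every $\vartheta\in\mathcal E$ therefore defines an admissible system.

**Lemma 3.** *Under this prior, any possibly randomized function of $(X,Y)$ equals a given $J_{gi}$ with probability at most $1/10$.*

*Proof.* Reveal the active sources of all other slots. Reveal also all labels $\ell_{g'l}$ with $g'\ne g$, and those labels $\ell_{gl}$ that lie in $\{1,\dots,S\}\setminus\{i\}$. Given this information, $J=J_{gi}$ is still uniform. Each relay with an unrevealed label is a target of $J$ independently, with probability $\theta=1/(S+1)$.

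Since $\Gamma_0$ is known, the data are equivalent to $X$, $Y_{\rm src}$ and
$$Y_{\rm core}(I-\Gamma_0)-X_{\rm core}=Y_{\rm src}H+\epsilon_{\rm core}. \tag{12}$$
The law of $(X,Y_{\rm src})$ does not depend on $\vartheta$, and the entries of $Y_{\rm src}$ are independent $N(0,2)$.

Subtract the revealed effects from (12). Given $(X,Y_{\rm src})$ and $J=j$, the resulting columns are independent. Those of relays with unrevealed labels have law
$$(1-\theta)N(0,I_n)+\theta N(\beta Y_j,I_n),$$
and the others have law $N(0,I_n)$. The chi-square divergence of this mixture from $N(0,I_n)$ is $\theta^2(e^{\beta^2\|Y_j\|^2}-1)$.

Let $\mathbb P_j$ be the law of these data given $J=j$. Let $\mathbb P_0$ be their law when all the columns are pure noise. The Kullback–Leibler divergence is at most the chi-square divergence, and it adds over independent columns. Hence
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le N\theta^2\big\{(1-4\beta^2)^{-n/2}-1\big\}\le\frac{8n\beta^2N}{S^2}\le32\alpha L\le\frac L{40}.$$
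The second inequality uses $(1-4\beta^2)^{-n/2}\le e^{4n\beta^2}\le1+8n\beta^2$, which holds for $n\beta^2\le1/8$.

The mutual information between $J$ and the data is therefore at most $L/40$. By Fano's inequality and (11), the probability of a correct guess is at most $(L/40+\log2)/\log M\le1/10$. Averaging over the revealed information completes the proof. ∎

**Two draws from the posterior.** Let $\vartheta'$ be drawn from the posterior given $(X,Y)$, conditionally independently of $\vartheta$. Then $(\vartheta',X,Y)$ has the same law as $(\vartheta,X,Y)$. Let $\pi_k'$ be the corresponding reduced-form vector, and put $w=\pi_k-\pi_k'$. This vector is supported on the sources.

By Lemma 3 and Markov's inequality, with probability at least $0.8$ the two draws have different active sources in at least half of the slots. In each such slot, (7) gives $w_{J_{gi}}=b\beta N_{gi}$. If also $\vartheta\in\mathcal E$, then
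$$\|w\|^2\ge\frac{dS}{2}\,b^2\beta^2\Big(\frac{N}{4S}\Big)^2=\frac{Nb^2}{32}\min\Big\{\frac{\alpha^3dN}{nS},\ \frac14\Big\}\ge cNb^2r. \tag{13}$$
The last step uses $N/S\ge\sqrt{NL}/\alpha$ and $N>p/48$.

**Separation of the fitted values.** Let $V=(X_{\rm src}-\epsilon_{\rm src})/2$, so that $X_{\rm src}=Y_{\rm src}/2+V$. The entries of $V$ are independent $N(0,1/2)$, and $V$ is independent of $(\vartheta,Y,X_{\rm core})$. The posterior therefore does not depend on $V$, and $V$ is independent of $(\vartheta,\vartheta',Y,X_{\rm core})$.

Given these last variables, $Xw$ is Gaussian with covariance $\|w\|^2I_n/2$. A noncentral chi-square variable is stochastically larger than a central one, so
$$P\big(n^{-1}\|Xw\|^2<\|w\|^2/2000\big)\le P(\chi_n^2\le n/1000)\le(e/1000)^{n/2}<0.06 .$$

**Conclusion.** With probability at least $1-0.2-0.02-0.06>2/3$, both draws lie in $\mathcal E$, inequality (13) holds, and $n^{-1}\|Xw\|^2\ge\|w\|^2/2000$. On this event, the triangle inequality shows that the estimator has loss at least $\|w\|^2/8000$ under $\vartheta$ or under $\vartheta'$. This holds for either loss in (3).

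The two draws have the same joint law with the data. Hence
$$P\big(\vartheta\in\mathcal E\ \text{ and the loss under }\vartheta\text{ is at least }cNb^2r\big)\ge1/3 .$$
Some fixed $\vartheta\in\mathcal E$ therefore gives such a loss with probability at least $1/3$. Finally, $Nb^2\ge1/2$ in part (a), and $Nb^2\ge p^{-a}$ in part (b). ∎
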